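# Exact Expressive Power of ReLU Networks under Floating-Point Operations with Unbounded Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over the reals, ReLU networks compute exactly the continuous piecewise linear functions. Over a finite floating-point format, they compute essentially every function. We ask what they compute in the intermediate model, where the precision is fixed and the exponent is any integer. We show that they compute exactly the Lipschitz functions that are linear or constant on each of finitely many cells, where a cell fixes the significands of the inputs and bounds the differences of their exponents. Three layers always suffice, and two do not. We then determine the cost of correctly rounding a real-analytic function on $N$ binades: the optimal number of parameters is either $O(1)$ or $\Theta(\log N)$. Consequently, at fixed precision, $O(\log\log(1/\varepsilon))$ parameters approximate any analytic function within $\varepsilon$ of the unavoidable rounding error, and this order is optimal. With a $q$-bit exponent, $O(q)$ parameters round any analytic function correctly, whereas some $C^\infty$ functions need exponentially many.

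## 1 Introduction

A basic task in the theory of neural networks is to describe the functions that a given class of networks computes. For ReLU networks in real arithmetic, these are the continuous piecewise linear functions [1], and two hidden layers were recently shown to suffice [5, 20]. The cost of approximating other targets is also well studied. For analytic targets it is polylogarithmic in the inverse error [14], and the square function already costs $\Theta(\log(1/\varepsilon))$ [12, 18].

Park, Hwang, Lee, and Park [15] began the study of expressive power when every operation is rounded. They considered a finite format $\mathbb F_{p,q}$ and a format $\mathbb F_p$ with unbounded exponent, and proved memorization and universal approximation in both. For a Lipschitz target on $[0,1]^d$, their bound is $O(\varepsilon^{-d})$ parameters. Later work concentrated on $\mathbb F_{p,q}$. There, networks represent all functions on a large domain for many activations [10], for arbitrary summation orders [16], and in a way compatible with interval analysis [9]. These constructions enumerate the inputs.

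Such a universality theorem cannot hold for $\mathbb F_p$, which has uncountably many functions and only countably many networks. A trace of this appears in [15], where $\mathbb 1[x\ge z]$ is built from ReLUs for every threshold except $z=0$. A related obstruction is known in computer arithmetic. Kornerup, Lefèvre, Louvet, and Muller [11] showed that, with unbounded exponent, no branch-free sequence of round-to-nearest additions and subtractions returns the correctly rounded sum of three numbers. Yet rounding also adds power: we will see that one finite network recognizes the infinite set $\{1,2,4,\dots\}$. So which functions does a ReLU network compute under $\mathbb F_p$, and how costly are the others? To our knowledge, this question has not been asked before.

### 1.1 Summary of contribution

We first identify the class of representable functions.

- Theorem 2 shows that $F:\mathbb F_p^d\to\mathbb F_p$ is computed by a ReLU network if and only if it is *cellwise linear* and Lipschitz. Three layers suffice, and two do not. On the unit cube, continuity can replace the Lipschitz condition (Corollary 3).
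- Corollary 4 shows that the branches of a loop-free linear floating-point program can be replaced by ReLUs exactly when the program is Lipschitz. It also shows that every real ReLU network can be reproduced on all of $\mathbb F_p^d$ with an arbitrarily small *relative* excess over the rounding error.

We then count parameters, with the precision $p$, the dimension $d$, and the target fixed.

- A function can be computed with size independent of the exponent range exactly when it is cellwise linear (Theorem 5). Every other correctly rounded analytic function costs $\Theta(\log N)$ parameters on $N$ binades (Theorem 6).
- Under the approximation criterion of [15], analytic targets need only $O(\log\log(1/\varepsilon))$ parameters, and this is tight (Corollary 7).
- Under $\mathbb F_{p,q}$, every analytic function is correctly rounded on the cube with $O(q)$ parameters, including at subnormal inputs and outputs (Theorem 8). Enumerating inputs costs $\Theta(2^{dq})$, which is nearly optimal for some $C^\infty$ functions (Theorem 9).

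Several ingredients have precedents. Computing a predecessor by one multiplication is a standard device [3, 17]. Rounded additions have been analyzed through inequalities between exponents [21]. We read exponents by a multiplicative form of bit extraction [2], and we test linear inequalities by finite automata, an idea going back to Büchi [4]. Lemma 15 is in the spirit of tameness results for the real field with powers of two [7, 13]; we prove the form we need directly.

### 1.2 Organization

Section 2 fixes the model. Sections 3 and 4 state the results for $\mathbb F_p$ and $\mathbb F_{p,q}$, and Sections 5 and 6 prove them. Section 7 discusses limitations, and Section 8 concludes.

## 2 Problem setup and notations

### 2.1 Notations

We write $[d]=\{1,\dots,d\}$ and $\mathbb N_0=\{0,1,\dots\}$, and $\|\cdot\|$ is the supremum norm. For $\mathbf x\in\mathbb R^d$ we set $x_0=1$. For $S\subset[d]$, the vector $\mathbf x^S$ is $\mathbf x$ with the coordinates outside $S$ set to zero. A *power of two* is any $2^a$ with $a\in\mathbb Z$. A function on $[0,1]^d$ is *analytic* if it is real-analytic on a neighborhood of the cube. Constants in asymptotic notation may depend on $p$, $d$, and the target.

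### 2.2 Floating-point numbers and operations

Fix $p\ge1$, and put $\nu=2^{-p-1}$ and $\mathcal M=\{\pm n\nu: n\in\mathbb Z,\ 2^p<n\le2^{p+1}\}$. Then
$$\mathbb F_p=\{0\}\cup\{m2^e:m\in\mathcal M,\ e\in\mathbb Z\}.$$
This is the set used in [15], but we normalize significands to have absolute value in $(1/2,1]$. A nonzero float is uniquely $x=m(x)2^{e(x)}$, and we set $m(0)=0$. In particular, $e(1)=0$.

We write $\lceil t\rfloor$ for rounding to nearest with ties to even. We define $a\oplus b=\lceil a+b\rfloor$, $a\ominus b=\lceil a-b\rfloor$, and $a\otimes b=\lceil ab\rfloor$. Rounding is monotone and odd, commutes with multiplication by powers of two, and satisfies $|t|/2\le|\lceil t\rfloor|\le2|t|$. For $a,b\in\mathbb F_p$ and $s,t\in\mathbb R$, we have
$$|a-b|\ge\nu\max\{|a|,|b|\}\quad\text{if }a\ne b,\tag{1}$$
$$|(a\oplus b)-b|\le2|a|,\qquad\text{so } a\oplus b=b\ \text{ if }|a|<\nu|b|/2,\tag{2}$$
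$$|\lceil s\rfloor-t|\le|\lceil t\rfloor-t|+2|s-t|.\tag{3}$$
Here (1) is the spacing of floats. The inequalities in (2) and (3) hold because $b$ and $\lceil t\rfloor$ are candidates for the nearest float.

Let $e_{\min}=2-2^{q-1}$, $e_{\max}=2^{q-1}-1$, and $\eta=2^{e_{\min}-p}$. The finite format $\mathbb F_{p,q}$ consists of the elements of $\mathbb F_p\cap\eta\mathbb Z$ of absolute value below $2^{e_{\max}+1}$. Its rounding $\lceil\cdot\rfloor_{p,q}$ has the usual gradual underflow and overflow.

### 2.3 Neural networks

We use the networks of [15]. A neuron selects some values of the previous layer, and possibly the constant $1$. It multiplies each by its own parameter using $\otimes$, and adds the products from left to right using $\oplus$, with the bias last. ReLU is applied in every layer except the last. Thus a three-layer network has two hidden layers. There are no skip connections.

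Let
$$\mathcal X=[0,1]^d\cap\mathbb F_p^d,\qquad \mathcal X_N=\{\mathbf x\in\mathcal X:\ x_j=0\text{ or }x_j>2^{-N}\text{ for every }j\}.$$
For $F:\mathcal X\to\mathbb F_p$, let $W_F(N)$ be the least number of parameters of a ReLU network under $\mathbb F_p$ that equals $F$ on $\mathcal X_N$.

### 2.4 Cellwise linear functions

**Definition 1.** Choose $m_1,\dots,m_d\in\mathcal M\cup\{0\}$ and let $S=\{j:m_j\ne0\}$. A *cell with support $S$* is the set of all $\mathbf x\in\mathbb F_p^d$ that have $m(x_j)=m_j$ for all $j$ and satisfy a finite list of inequalities
$$e(x_j)-e(x_k)\le a,\qquad j,k\in S\cup\{0\},\ a\in\mathbb Z.$$
A function $F$ is *cellwise linear* if its domain has a finite partition into cells, on each of which
$$F(\mathbf x)=c\,2^{e(x_i)}\tag{4}$$
for some $c\in\mathbb F_p$ and $i\in S\cup\{0\}$.

A cell needs at most $(d+1)^2$ inequalities. On a cell, (4) is a constant or a fixed real multiple of one coordinate. By Lemma 11, allowing an arbitrary real affine formula on each cell gives the same class of $\mathbb F_p$-valued functions.

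## 3 Expressive power of ReLU networks under $\mathbb F_p$

The proofs for this section are in Section 5.

### 3.1 Exact representation results

**Theorem 2.** *For any $p,d\ge1$ and $F:\mathbb F_p^d\to\mathbb F_p$, the following are equivalent.*

1. *$F$ is computed by a ReLU network.*
2. *$F$ is computed by a three-layer ReLU network.*
3. *$F$ is cellwise linear and Lipschitz.*

*The function $\mathbb 1[x\in\{1,2,4,\dots\}]$ satisfies these conditions, but no two-layer network computes it.*

In particular, the exclusion of the threshold $0$ in [15] is necessary. The theorem does not need the assumption $d\le2^p$ made there. On the cube, it takes the same form as the classical characterization.

**Corollary 3.** *A function $F:\mathcal X\to\mathbb F_p$ is the restriction of a ReLU network if and only if it is cellwise linear and continuous.*

A *linear branching program* is a loop-free program built from constants, $\oplus$, rounded multiplication by constants, and branches on comparisons.

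**Corollary 4.** *(a) A linear branching program is equivalent to a ReLU network if and only if the function it computes is Lipschitz.*

*(b) Let $g:\mathbb R^d\to\mathbb R$ be computed by a ReLU network with real weights and exact operations. Then $\lceil g\rfloor$ is computed by a network under $\mathbb F_p$ if and only if it is Lipschitz on $\mathbb F_p^d$. In either case, for every $\varepsilon>0$ there is a three-layer network $f$ under $\mathbb F_p$ with*
$$|f(\mathbf x)-g(\mathbf x)|\le|\lceil g(\mathbf x)\rfloor-g(\mathbf x)|+\varepsilon|g(\mathbf x)|\qquad\forall\mathbf x\in\mathbb F_p^d.$$

One cannot take $\varepsilon=0$. For $g=x_1+x_2+x_3$ and large $n$, the nearest floats at the two points $(1,\nu,\pm2^{-n})$ are $1+2\nu$ and $1$. No Lipschitz function takes these values for all large $n$. This recovers the impossibility result of [11].

### 3.2 Parameter count results

The Lipschitz condition disappears if the weights may depend on the exponent range.

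**Theorem 5.** *For $F:\mathcal X\to\mathbb F_p$, the sequence $W_F(N)$ is bounded if and only if $F$ is cellwise linear.*

For analytic targets, only one other growth rate occurs.

**Theorem 6.** *Let $f^*$ be analytic on $[0,1]^d$, and let $F=\lceil f^*\rfloor$ on $\mathcal X$. If $F$ is not cellwise linear, then $W_F(N)=\Theta(\log N)$.*

For $d=1$ and $f^*\not\equiv0$, Lemma 15 shows that $F$ is cellwise linear exactly when $f^*$ vanishes at $0$ to order at most one. The following examples show all three possible behaviors.

- A single three-layer network computes $\lceil\sin x\rfloor$ on all of $\mathcal X$.
- No single network computes $\lceil1+\nu+x\rfloor$, which is discontinuous at $0$, but $W_F(N)=O(1)$.
- For $\lceil1-\cos x\rfloor$, we have $W_F(N)=\Theta(\log N)$.

We now return to the approximation criterion of [15].

**Corollary 7.** *For every analytic $f^*$ on $[0,1]^d$, as $\varepsilon\to0$, there are ReLU networks $f$ with $O(\log\log(1/\varepsilon))$ parameters such that*
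$$|f(\mathbf x)-f^*(\mathbf x)|\le|\lceil f^*(\mathbf x)\rfloor-f^*(\mathbf x)|+\varepsilon\qquad\forall\mathbf x\in\mathcal X.$$
*For $f^*(\mathbf x)=x_1^2$, every such network has $\Omega(\log\log(1/\varepsilon))$ parameters.*

The bound in [15] is $O(\varepsilon^{-d})$. Tabulating $\mathcal X_N$ would reduce it to $O(\log^d(1/\varepsilon))$, and Corollary 7 is exponentially smaller again. There is no conflict with lower bounds in real arithmetic, since both the inputs and the tolerated error differ.

## 4 Expressive power of ReLU networks under $\mathbb F_{p,q}$

Fix $p$ and let $q\to\infty$. Let $W_q(f^*)$ be the least number of parameters of a ReLU network under $\mathbb F_{p,q}$ that equals $\lceil f^*\rfloor_{p,q}$ on $[0,1]^d\cap\mathbb F_{p,q}^d$. The proofs for this section are in Section 6.

**Theorem 8.** *If $f^*$ is analytic on $[0,1]^d$, then $W_q(f^*)=O(q)$. If in addition its rounding to $\mathbb F_p$ is not cellwise linear on $\mathcal X$, then $W_q(f^*)=\Theta(q)$.*

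The domain has $\Theta(2^{dq})$ points, so this size is logarithmic in that of a lookup table. Smoothness alone gives no comparable saving.

**Theorem 9.** *There is $f^*\in C^\infty(\mathbb R^d)$ with $W_q(f^*)=\Omega(2^{dq}/q)$.*

## 5 Proofs of results under $\mathbb F_p$

### 5.1 Technical lemmas

The intersection of two cells is empty or a cell, and the complement of a cell is a finite disjoint union of cells. On a cell, a nonzero function of the form (4) has a fixed significand, and its exponent is $e(x_i)$ plus a constant. Comparing real multiples of two such functions therefore amounts to inequalities between exponents. It follows that cellwise linear functions are closed under composition and under case distinctions by such comparisons.

**Lemma 10.** *A ReLU network with $W$ parameters is Lipschitz, and it is cellwise linear with at most $(2^{p+1}+1)^d(2p+7)^W$ cells.*

*Proof.* For $a\ne a'$, (1) gives $|a|+|a'|\le2|a-a'|/\nu$. By (2),
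$$|(a\oplus b)-(a'\oplus b)|\le2(|a|+|a'|)\le4|a-a'|/\nu.$$
Likewise, $|(w\otimes a)-(w\otimes a')|\le4|w||a-a'|/\nu$. Thus every operation is Lipschitz, and so is the network.

Partition the inputs by their significands and follow the computation, keeping every value in the form (4). ReLU and multiplication by a parameter only change $c$. For an addition of two nonzero values, let $\Delta$ be the difference of their exponents. If $\Delta\ge p+3$ or $\Delta\le-p-3$, the smaller value is absorbed by (2). For each of the other $2p+5$ values of $\Delta$, the exact sum is a fixed multiple of $2^{e(x_i)}$, and so is its rounding. Hence each of the at most $W$ additions splits a cell into at most $2p+7$ cells. ∎

**Lemma 11.** *If $g:\mathbb R^d\to\mathbb R$ is affine on each of finitely many polyhedra covering $\mathbb R^d$, then $\lceil g\rfloor$ is cellwise linear on $\mathbb F_p^d$.*

*Proof.* An affine function has the same sign as its rounding, so by closure it suffices to treat affine $g$. After fixing the significands, $g=\sum_{i\in I}c_i2^{e(x_i)}$ with nonzero real $c_i$. We use induction on $|I|$; the case $|I|\le1$ is immediate.

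Take a large $K$. The region where two of these exponents differ by less than $K$ is a finite union of cells on each of which two terms merge. Induction applies there. Split the remaining region by the order of the exponents, and let $i,j$ index the largest and second largest. Then $g=2^{e(x_i)}(c_i+t)$. For large $K$, the number $t$ has the sign of $c_j$ and is uniformly as small as we wish. Rounding is constant on a small open interval on either side of $c_i\neq0$, so $\lceil g\rfloor$ has the form (4). ∎

We call $F$ *local* if there is $\delta>0$ with the following property: if $F(\mathbf x)\ne0$, and $|x_j|,|y_j|\le\delta|F(\mathbf x)|$ for every $j$ with $x_j\ne y_j$, then $F(\mathbf y)=F(\mathbf x)$. In words, $F$ ignores inputs much smaller than its output.

**Lemma 12.** *(a) A function from a subset of $\mathbb F_p^d$ to $\mathbb F_p$ is Lipschitz if and only if it is local. (b) A continuous cellwise linear function on $\mathcal X$ is local.*

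*Proof.* (a) If $F$ is $\Lambda$-Lipschitz, choose $\delta$ with $2\Lambda\delta<\nu$. For $\mathbf x,\mathbf y$ as in the definition, $|F(\mathbf x)-F(\mathbf y)|<\nu|F(\mathbf x)|$, so the two values agree by (1).

Conversely, let $F$ be local, and suppose $F(\mathbf x)\ne F(\mathbf y)$ with $|F(\mathbf x)|\ge|F(\mathbf y)|$. Some $j$ has $x_j\ne y_j$ and $\max\{|x_j|,|y_j|\}>\delta|F(\mathbf x)|$. By (1), $\|\mathbf x-\mathbf y\|\ge\nu\delta|F(\mathbf x)-F(\mathbf y)|/2$.

(b) Choose a power of two $R\ge2$ that exceeds every $2^{|a|}$ and every $|c|$ in a partition for $F$. Put $\delta=R^{-d-3}$. Let $\mathbf x,\mathbf y$ be as in the definition, with $F(\mathbf x)=c2^{e(x_i)}$. Then $|F(\mathbf x)|\le R^2x_i$.

Consider the $d+1$ intervals $(t,Rt]$ with $t=R^l\delta|F(\mathbf x)|$ and $0\le l\le d$. One of them contains none of $x_1,\dots,x_d$. For this $t$, we have $Rt\le x_i\le1$. Call $j$ *small* if $x_j\le t$. The same indices are small for $\mathbf y$. All other coordinates, including those with indices $0$ and $i$, agree in $\mathbf x$ and $\mathbf y$ and are at least $Rt$.

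Multiply the small coordinates by $2^{-n}$ to obtain $\mathbf x^{(n)}$ and $\mathbf y^{(n)}$. By the choice of $R$, neither point leaves its cell, so $F(\mathbf x^{(n)})=F(\mathbf x)$. Both sequences converge to the same point of $\mathcal X$. By continuity, $F(\mathbf y^{(n)})\to F(\mathbf x)\ne0$. But $F(\mathbf y^{(n)})$ is either always $F(\mathbf y)$ or always $2^{-n}F(\mathbf y)$. Hence $F(\mathbf y)=F(\mathbf x)$. ∎

The next lemma tests a significand at all scales inside a single sum. A *block* $\mathsf H$ is a finite list of weights $w_1,\dots,w_n$. It acts on a running sum $s$, which we call the *state*, by
$$\mathsf H(s,y)=(\cdots(s\oplus(w_1\otimes y))\oplus\cdots)\oplus(w_n\otimes y).$$
This is nondecreasing in $s$. By (2), there is a constant $A$ such that
$$|\mathsf H(s,y)-s|\le Ay\qquad\text{for all }s\text{ and all }y\ge0.\tag{5}$$
For a power of two $\lambda$, the block $\lambda\mathsf H$ has all weights multiplied by $\lambda$. This multiplies both $\mathsf H(0,y)$ and $A$ by $\lambda$.

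**Lemma 13.** *For every positive $m\in\mathcal M$, there are blocks $\mathsf P_m,\mathsf G_m,\mathsf L_m$, each of length at most $2^{p+3}$, such that for every float $y>0$:*

- *$\mathsf P_m(0,y)=m2^{e(y)}$;*
- *$\mathsf G_m(0,y)=0$ if $m(y)\ge m$, and $\mathsf G_m(0,y)\le-\nu y$ otherwise;*
- *$\mathsf L_m(0,y)=0$ if $m(y)\le m$, and $\mathsf L_m(0,y)\le-\nu y$ otherwise.*

*Proof.* Put $Q=2^{p+1}$. By scaling, assume that $y$ is an integer in $(Q/2,Q]$. Then $\nu y\in(1/2,1]$, so $(1-\nu)\otimes y=y-1$. Let $\mathsf I=(\nu)$ and $\mathsf D=(-1,1-\nu)$. All integers in $[-Q,Q]$ are floats, and the tie $Q+1$ rounds to $Q$. Thus, for integer $s$,
$$\mathsf I(s,y)=\min\{s+1,Q\}\quad(Q/2\le s\le Q),\qquad\mathsf D(s,y)=s-1\quad(0\le s\le Q).$$
By monotonicity, $\mathsf D(s,y)\le-1$ for every $s\le0$. Hence, for integers $0\le s\le n\le Q$, applying $\mathsf D$ $n$ times sends $s$ to $0$ if $s=n$. If $s<n$, it sends $s$ to at most $-1\le-\nu y$.

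Let $k=Q-mQ$. Writing powers for repetition, define
$$\mathsf P_m=(1,\mathsf I^{Q/2},\mathsf D^k),\qquad\mathsf G_m=(1,\mathsf I^k,\mathsf D^Q),\qquad\mathsf L_m=(1,\mathsf I^k,-1,\mathsf D^k).$$
Just before the copies of $\mathsf D$, the three states are $Q$, $\min\{y+k,Q\}$, and $\min\{k,Q-y\}$. The claims follow. ∎

Call a cell *ordered* if one ordering of its support sorts the numbers $|x_j|$ throughout the cell. Every cell splits into finitely many ordered cells.

**Lemma 14.** *Let $\mathcal C$ be a nonempty ordered cell with support $S$. Let $i\in S\cup\{0\}$ and $0<c\in\mathbb F_p$, and let $\gamma\le1$ and $\rho$ be powers of two. Define*
$$\mathcal U=\{\mathbf x:\ \mathbf x^S\in\mathcal C,\quad|x_j|\ge\gamma|x_i|\ (j\in S),\quad|x_j|\le\rho|x_i|\ (j\in[d]\setminus S)\}.$$
*There is a two-layer network $T$ with $T(\mathbf x)=c2^{e(x_i)}$ on $\mathcal U$ and $T\le0$ on $\mathbb F_p^d\setminus\mathcal U$. Its number of parameters is bounded in terms of $p$ and $d$ alone.*

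*Proof.* Each first-layer neuron will have at most two terms, so we may permute and negate the inputs. Assume that $S=[r]$, that the significands $m_1,\dots,m_r$ are positive, and that $x_1\ge\dots\ge x_r$ on $\mathcal C$. Put $m_0=1$.

Given the significands, $e(x_j)-e(x_k)\le a$ is equivalent to $x_j\le2^{a'}x_k$, where $a'=a$ if $m_j\le m_k$ and $a'=a+1$ otherwise. So $\mathcal U$ is defined by the conditions $m(x_j)=m_j$ for $j\in S$, together with these *linear tests*:

- (T1) $\gamma x_i\le x_j$ for $j\in S\setminus\{i\}$, and $\pm x_j\le\rho x_i$ for $j\in[d]\setminus S$;
- (T2) $x_{j+1}\le x_j$ for $1\le j<r$, and the inequalities $x_j\le2^{a'}x_k$ of $\mathcal C$ with $j\ne k$.

Both sides of each test $u\le v$ are computed exactly. The first-layer neuron $\mathrm{ReLU}(u\ominus v)$ is zero if the test holds. Otherwise, by (1), it is at least $\nu\max\{|u|,|v|\}$.

Consequently, there is $\kappa>0$ such that, whenever $x_i>0$ and a linear test fails, some test neuron is at least $\kappa x_i$. Indeed, each test in (T1) has a fixed positive multiple of $x_i$ on one side. If all of (T1) holds, then each test in (T2) involves a coordinate $x_j\ge\gamma x_i$.

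Let $y_j=\mathrm{ReLU}(x_j)$, and let $B$ be a large power of two. The output neuron adds the following terms in order, using a separate first-layer neuron for each term.

1. The blocks $B^{2r+1-l}\mathsf H_l$ for $l=1,\dots,2r$, where $\mathsf H_{2j-1}=\mathsf G_{m_j}$ and $\mathsf H_{2j}=\mathsf L_{m_j}$ are applied to $y_j$.
2. All test neurons, each with weight $-B$.
3. The block $2^{e(c)}\mathsf P_{m(c)}$, applied to $y_i$.

On $\mathcal U$, the state entering stage 3 is zero, so $T=c2^{e(x_i)}$.

For every input, monotonicity shows that the state is nonpositive after each block of stage 1 and throughout stage 2. Let $A$ satisfy (5) for all $\mathsf H_l$ and for the block of stage 3. For $\mathbf x\notin\mathcal U$, there are three cases.

*Case 1: $x_i\le0$.* Stage 3 adds only zeros, so $T\le0$.

*Case 2: $x_i>0$ and a linear test fails.* Stage 2 ends with state at most $-B\kappa x_i$. Hence $T\le(A-B\kappa)x_i$.

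*Case 3: $x_i>0$ and all linear tests hold.* Then $x_1\ge\dots\ge x_r\ge\gamma x_i>0$, and some significand is wrong. Let block $l$, applied to $x_j$, be the first block that ends in a nonzero state. By Lemma 13 and (5),
$$T\le\big(-\nu B^{2r+1-l}+2rAB^{2r-l}+A/\gamma\big)x_j.$$

For large $B$, the bounds in Cases 2 and 3 are negative. The number of terms is bounded in terms of $p$ and $d$. ∎

A subset of $\mathbb N_0^r$ is *polyhedral* if it is defined by a finite Boolean combination of linear inequalities with integer coefficients. It is a *difference set* if all these inequalities have the form $k_i-k_j\le a$, where $k_0=0$.

**Lemma 15.** *Let $g$ be analytic on $[0,1]^r$, and put $G(\mathbf k)=g(2^{-k_1},\dots,2^{-k_r})$. Then $\mathbb N_0^r$ has a finite partition into polyhedral sets, on each of which*
$$\lceil G(\mathbf k)\rfloor=c\,2^{-\langle\alpha,\mathbf k\rangle}$$
*for fixed $c\in\mathbb F_p$ and $\alpha\in\mathbb N_0^r$. In particular, $G$ has constant sign on each part.*

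*Proof.* Call a set *good* if, on it, either $G=0$ or $G(\mathbf k)/(a2^{-\langle\alpha,\mathbf k\rangle})\in[1/2,3/2]$ for a fixed real $a\ne0$ and a fixed $\alpha\in\mathbb N_0^r$.

*Step 1.* We show that for every rational affine subspace $V$, the set $V\cap\mathbb N_0^r$ is a finite union of good polyhedral sets. We use induction on $\dim V$, for all $r$ and $g$ together. The claim is clear if the set is empty or $\dim V=0$. A coordinate that is constant on $V$ can be substituted into $g$, so assume there is none. By induction, we may discard finitely many rational hyperplanes not containing $V$. In particular, we may discard all points having a coordinate below a fixed bound.

Choose an integer point $\mathbf k^0\in V$ with coordinates so large that the Taylor series of $g$ at $0$ converges absolutely to $g$ on $\prod_j[0,2^{-k_j^0}]$. If no such point exists, every point can be discarded. Put $z_j=2^{k_j^0-k_j}$. For $\mathbf k\ge\mathbf k^0$,
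$$G(\mathbf k)=\sum_\alpha a_\alpha\mathbf z^\alpha,\qquad\Sigma:=\sum_\alpha|a_\alpha|<\infty.$$
Call $\alpha$ and $\beta$ *equivalent* if $\langle\alpha-\beta,\mathbf k-\mathbf k^0\rangle$ vanishes on $V$. Equivalent monomials agree on $V$. We may therefore move the total coefficient of each class to one representative, which does not increase $\Sigma$. The exponents with nonzero coefficients are now pairwise inequivalent. If there are none, then $G=0$ on the remaining points and we are done.

Otherwise, let $\mathcal A$ be the set of these exponents that are minimal in the coordinatewise order. It is finite by Dickson's lemma [6], which says that every subset of $\mathbb N_0^r$ has finitely many minimal elements. Choose an integer $K\ge1$ with $2^{-K}\Sigma\le\frac12\min_{\alpha\in\mathcal A}|a_\alpha|$. For $\alpha\in\mathcal A$, consider the points of $V$ with
$$k_j\ge k_j^0+K\ \text{ for all }j,\qquad\langle\beta-\alpha,\mathbf k-\mathbf k^0\rangle\ge K\ \text{ for all }\beta\in\mathcal A\setminus\{\alpha\}.$$
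At these points, every other monomial of the series is at most $2^{-K}\mathbf z^\alpha$. For minimal exponents this is the second condition. Every nonminimal monomial is a minimal one multiplied by at least one factor $z_j\le2^{-K}$. Thus $|G-a_\alpha\mathbf z^\alpha|\le\frac12|a_\alpha|\mathbf z^\alpha$, and the set is good.

Every point outside these sets has some $k_j<k_j^0+K$, or satisfies $0\le\langle\beta-\alpha,\mathbf k-\mathbf k^0\rangle<K$ for distinct $\alpha,\beta\in\mathcal A$. Such points lie in finitely many hyperplanes, none containing $V$. This completes the induction.

*Step 2.* Take $V=\mathbb R^r$. On a good set where $G\ne0$, the number $2^{\langle\alpha,\mathbf k\rangle}G(\mathbf k)$ stays in a compact interval avoiding $0$. Its rounding is determined by its position relative to finitely many midpoints $\tau$ of consecutive floats. That is, it is determined by the signs of the analytic functions $g(\mathbf y)-\tau\mathbf y^\alpha$ at $y_j=2^{-k_j}$. Step 1, applied to these functions, makes all these signs constant on polyhedral pieces. ∎

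**Lemma 16.** *Let $\Gamma\subset\mathbb N_0^s$ be polyhedral but not a difference set. Any difference set that agrees with $\Gamma$ on $[0,N)^s$ needs $\Omega(N)$ inequalities in its definition.*

*Proof.* For nonempty $J\subset[s]$, let $\mathbf 1_J$ be its indicator vector, and define
$$\mathrm{gap}_J(\mathbf k)=\min_{j\in J}k_j-\max_{j\in\{0,\dots,s\}\setminus J}k_j.$$
Let $\Delta_J$ be the set of $\mathbf k\in\mathbb N_0^s$ such that exactly one of $\mathbf k$ and $\mathbf k+\mathbf 1_J$ lies in $\Gamma$.

Suppose that for some $K\ge1$ we have $\mathrm{gap}_J<K$ on $\Delta_J$ for every $J$. Then subtracting $\mathbf 1_J$ preserves membership in $\Gamma$ whenever $\mathrm{gap}_J>K$. By repeating this, we shrink to $K$ every larger gap between consecutive values of $k_0,\dots,k_s$. The resulting point depends only on the truth values of $k_i-k_j\le a$ for $|a|\le K$. This would make $\Gamma$ a difference set.

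Hence $\mathrm{gap}_J$ is unbounded above on some $\Delta_J$. Since $\Delta_J$ is polyhedral, it is a finite union of sets $P\cap\mathbb Z^s$ with $P\subset\mathbb R_{\ge0}^s$ a rational polyhedron. The gap is unbounded above on one of them. By the Minkowski–Weyl theorem [8], $P$ is the sum of a polytope and its recession cone, which is generated by finitely many rational vectors. The cone therefore contains a vector with positive gap, and hence an integer vector $\mathbf v$ with positive gap.

Fix $\mathbf u\in P\cap\mathbb Z^s$. For every $t\in\mathbb N_0$, the set $\Gamma$ separates $\mathbf u+t\mathbf v$ from $\mathbf u+t\mathbf v+\mathbf 1_J$. Of these pairs, $\Omega(N)$ lie in $[0,N)^s$. An inequality $k_i-k_j\le a$ can separate $\mathbf k$ from $\mathbf k+\mathbf 1_J$ only if exactly one of $i,j$ lies in $J$, and then only for one value of $k_i-k_j$. In that case $v_i\ne v_j$. So each inequality separates at most one of the pairs. ∎

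### 5.2 Proof of Theorem 2

The second condition implies the first, and the first implies the third by Lemma 10. Let $F$ be cellwise linear and Lipschitz. By Lemma 12, it is local with some constant $\delta$. Refine its partition so that all cells are ordered and each inequality $|x_j|>\delta|F(\mathbf x)|/2$ has a constant truth value on each cell. Call a nonempty cell *essential* if $F\ne0$ on it and this inequality holds for every $j$ in its support.

Consider an essential cell $\mathcal C$ with support $S$, on which $F=c2^{e(x_i)}$. The ratio $|F|/|x_i|$ is constant on $\mathcal C$. We can thus choose powers of two $\gamma\le1$ and $\rho$ such that
$$\gamma|x_i|\le\delta|F|/2\le\rho|x_i|\le\delta|F|\qquad\text{on }\mathcal C.$$
Apply Lemma 14 with coefficient $|c|$ to obtain $\mathcal U$ and $T$. For $\mathbf x\in\mathcal U$, locality at $\mathbf x^S$ gives $F(\mathbf x)=F(\mathbf x^S)$. Therefore, with $h=\mathrm{ReLU}(T)$ and $\sigma=\mathrm{sign}(c)$,
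$$\sigma h(\mathbf x)=F(\mathbf x)\,\mathbb 1[\mathbf x\in\mathcal U].$$

These sets $\mathcal U$ cover $\{F\ne0\}$. Indeed, if $F(\mathbf x)\ne0$, take $S=\{j\in[d]:|x_j|>\delta|F(\mathbf x)|/2\}$. Locality gives $F(\mathbf x^S)=F(\mathbf x)$. So the cell of $\mathbf x^S$ is essential, and $\mathbf x$ lies in its set $\mathcal U$.

The sets may overlap, so we let each one overwrite the state. For each essential cell, the output neuron adds three copies of $h$ with weights $4\sigma/\nu$, $-4\sigma/\nu$, and $\sigma$. If $\mathbf x\notin\mathcal U$, the state is unchanged. If $\mathbf x\in\mathcal U$ and the state is $0$ or $F(\mathbf x)$, then by (2) it becomes $4F(\mathbf x)/\nu$, then $0$, and then $F(\mathbf x)$. This three-layer network computes $F$.

The indicator of $\{1,2,4,\dots\}$ is the indicator of a cell, and it is $1/\nu$-Lipschitz by (1). Now consider a two-layer network with one input and bounded output. There is $\kappa>0$ such that each term of its output sum is either constant for all large $x$, or at least $\kappa x$ in absolute value for all large $x$.

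Suppose there are terms of the second kind. By (1), the state after the last of them is either zero or at least $\nu\kappa x$ in absolute value. By (2), the remaining terms change the state by a bounded amount. So this state is zero for all large $x$. In all cases the network is eventually constant, whereas the indicator is not. ∎

### 5.3 Proofs of Corollaries 3 and 4

Necessity in Corollary 3 follows from Lemma 10. For sufficiency, Lemma 12 shows that $F$ is Lipschitz. Extend $F$ to $\mathbb F_p^d$ by first clipping each coordinate to $[0,1]$. The extension is cellwise linear and Lipschitz, so Theorem 2 applies.

The equivalences in Corollary 4 follow from Theorem 2, the closure properties, and Lemma 11. It remains to prove the error bound.

Let $\Lambda\ge1$ be a Lipschitz constant of $g$, and let $0<\delta\le1/(4\Lambda)$. For $0\le j\le d$, let $\mathbf x^{[j]}$ keep the $j$ coordinates of largest absolute value and set the others to zero, breaking ties by index. Put $r_j=\|\mathbf x-\mathbf x^{[j]}\|$. Take the least $j$ with $r_j\le\delta|\lceil g(\mathbf x^{[j]})\rfloor|$, which exists because $r_d=0$. Define $F(\mathbf x)=\lceil g(\mathbf x^{[j]})\rfloor$. This function is cellwise linear by Lemma 11 and closure.

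If $j\ge1$, minimality gives
$$r_{j-1}>\tfrac\delta2\big(|g(\mathbf x^{[j]})|-\Lambda r_{j-1}\big)\ge\tfrac\delta4|F(\mathbf x)|-\tfrac18r_{j-1}.$$
So every retained coordinate exceeds $\delta|F(\mathbf x)|/5$ in absolute value. Changing other coordinates within this bound preserves $\mathbf x^{[0]},\dots,\mathbf x^{[j]}$ and $r_0,\dots,r_{j-1}$. It also preserves the inequality $r_j\le\delta|F(\mathbf x)|$. Hence $F$ is local, and a three-layer network computes it.

Finally, $r_j\le2\delta(|g(\mathbf x)|+\Lambda r_j)$, so $r_j\le4\delta|g(\mathbf x)|$. By (3), the excess error is at most $8\Lambda\delta|g(\mathbf x)|$. Take $\delta\le\varepsilon/(8\Lambda)$. ∎

### 5.4 Proof of Theorem 5

Suppose $F$ is cellwise linear, and take a partition into ordered cells. For each cell $\mathcal C$ with $c\ne0$, apply Lemma 14 with coefficient $|c|$ and $\gamma=\rho=2^{-N}$. Then $\mathcal U\cap\mathcal X_N=\mathcal C\cap\mathcal X_N$. The sum of the terms $\mathrm{sign}(c)\,\mathrm{ReLU}(T)$ equals $F$ on $\mathcal X_N$, since at most one term is nonzero. The size of this network does not depend on $N$.

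Conversely, let $f_N$ be networks of bounded size with $f_N=F$ on $\mathcal X_N$. By Lemma 10, they have boundedly many cells. Pass to a subsequence on which their descriptions differ only in the bounds $a$ and the coefficients $c$, and on which each bound is constant or tends to $\pm\infty$. Each cell then converges pointwise to a cell or to the empty set, and the limits partition $\mathbb F_p^d$.

If a limit cell contains $\mathbf x\in\mathcal X$, its coefficient equals $F(\mathbf x)2^{-e(x_i)}$ for all large $N$ in the subsequence. This number is therefore the same for all such $\mathbf x$. Hence $F$ is cellwise linear. ∎

### 5.5 Proof of Theorem 6

For each choice of significands, write $x_j=m_j2^{-k_j}$ on the support. Apply Lemma 15 to $\mathbf y\mapsto f^*(m_1y_1,\dots,m_dy_d)$, as a function of the support variables. We obtain
$$F(\mathbf x)=c\,2^{-\langle\alpha,\mathbf k\rangle}.\tag{6}$$
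Here $(c,\alpha)$ belongs to a finite list and $\alpha\ge0$. The pair is determined by the significands and by finitely many integer inequalities $\langle\mathbf a,\mathbf k\rangle\le a_0$. If $x_j=0$, the value of $k_j$ is irrelevant.

**Upper bound.** We maintain $O(1)$ nonnegative *registers*, bounded by a fixed power of two $R$. Copying a register to the next layer costs one parameter. Each of the following exact operations costs $O(1)$ layers and parameters.

- *Boolean operations.* Use $\mathrm{ReLU}(1\ominus b)$ and $\mathrm{ReLU}((b\oplus b')\ominus1)$.
- *Comparison with a constant $0<z\le1$.* Let $z'$ be the largest float not exceeding $z$. Let $\lambda$ be the distance from $z'$ to the next float, which is a power of two. Then $\mathbb 1[y\le z]=\lambda^{-1}\otimes\mathrm{ReLU}(\lambda\ominus\mathrm{ReLU}(y\ominus z'))$.
- *Gating by a bit.* We have $by=\mathrm{ReLU}(y\ominus(R\otimes(1-b)))$.
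- *Conditional scaling.* We have $2^{ab}y=((1-b)y)\oplus(2^a\otimes(by))$.

Let $n=\lceil\log_2N\rceil$. Initialize registers $y_j=x_j$, a register $v_{c,\alpha}=|c|$ for each pair in the list, and a counter $t=0$ for each inequality. For $l=n-1,\dots,0$, perform the following round.

1. Compute $b_j=\mathbb 1[y_j\le2^{-2^l}]$, and multiply $y_j$ by $2^{2^lb_j}$.
2. Multiply each $v_{c,\alpha}$ by $2^{-\alpha_j2^lb_j}$, for $j=1,\dots,d$.
3. Replace each counter $t$ by $2t+\langle\mathbf a,\mathbf b\rangle$, clipped to $[-H,H]$, where $H=\|\mathbf a\|_1+|a_0|+1$.

The counters take finitely many values and are stored as bits. So each round costs $O(1)$ parameters.

If $\mathbf x\in\mathcal X_N$ and $x_j\ne0$, then $0\le k_j<2^n$. By induction, round $l$ starts with $y_j=m_j2^{-(k_j\bmod2^{l+1})}$, and $b_j$ is the $l$-th binary digit of $k_j$. If $x_j=0$, then $y_j$ stays zero. After the last round, $y_j=m_j$ and $v_{c,\alpha}=|c|2^{-\langle\alpha,\mathbf k\rangle}$.

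Without clipping, a counter would end at $\langle\mathbf a,\mathbf k\rangle$. Once its absolute value reaches $H$, it keeps its sign and stays at least $H$ in absolute value. Hence the clipped counter decides its inequality.

Now $O(1)$ comparisons identify the significands, and a fixed Boolean circuit selects $(c,\alpha)$. We gate all other registers $v_{c,\alpha}$ to zero and output the selected one with the sign of $c$. By (6), this computes $F$ with $O(\log N)$ parameters.

**Lower bound.** Fix significands for which $F$ is not cellwise linear, and write its restriction as $\Phi(\mathbf k)$ for $\mathbf k\in\mathbb N_0^r$. Choose an integer $E$ with $|\Phi|\le2^E$. For $m\in\mathcal M$, let
$$\Gamma_m=\{(\mathbf k,k_{r+1})\in\mathbb N_0^{r+1}:\Phi(\mathbf k)=m2^{E-k_{r+1}}\}.$$
These sets are polyhedral by (6).

We claim that one of them is not a difference set. Otherwise, write each as a finite union of conjunctions of difference inequalities, including $k_{r+1}\ge0$. Since $\mathbf k$ determines $k_{r+1}$, lowering $k_{r+1}$ by one must violate an inequality. Thus every point of $\Gamma_m$ has $k_{r+1}=k_i+a$ for one of finitely many pairs $(i,a)$ with $0\le i\le r$. The difference sets $\{\mathbf k:(\mathbf k,k_i+a)\in\Gamma_m\}$ then have union $\{\Phi\ne0\}$. On each of them, $\Phi=m2^{E-a}2^{-k_i}$. This makes the restriction cellwise linear, a contradiction.

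Fix such a $\Gamma_m$, and let a network with $W$ parameters equal $F$ on $\mathcal X_N$. Define $\Gamma_m'$ in the same way from the network. By Lemma 10, it is a difference set defined by $O((2p+7)^W)$ inequalities. It agrees with $\Gamma_m$ on $[0,N)^{r+1}$. Lemma 16 gives $(2p+7)^W=\Omega(N)$. ∎

### 5.6 Proof of Corollary 7

Let $\Lambda\ge1$ be a Lipschitz constant of $f^*$, and put $N=\lceil\log_2(2\Lambda/\varepsilon)\rceil$. Using comparison and gating, replace each $x_j$ by $x_j\mathbb 1[x_j>2^{-N}]$. This costs $O(1)$ parameters, maps $\mathcal X$ into $\mathcal X_N$, and changes $f^*$ by at most $\varepsilon/2$. Then apply the upper-bound construction of Section 5.5, which works for every analytic target. The error bound follows from (3).

For $f^*=x_1^2$, consider the $\Omega(\log(1/\varepsilon))$ inputs $(2^{-k},0,\dots,0)$ with $k\ge0$ and $4^{-k}\ge4\varepsilon$. Their target values are floats, so $4^kf(\mathbf x)\in[3/4,5/4]$. On one cell, $4^kf(\mathbf x)$ has the form $c4^k$ or $c2^k$. Hence a cell contains at most one of these inputs, and Lemma 10 gives the lower bound. ∎

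## 6 Proofs of results under $\mathbb F_{p,q}$

### 6.1 Proof of Theorem 8

Take $q$ so large that the fixed constants of Section 5.5 belong to $\mathbb F_{p,q}$, that $f^*$ does not overflow, and that the domain is contained in $\mathcal X_{2^q}$.

**Upper bound.** Run the construction of Section 5.5 with $n=q$. In each comparison, take $z'$ and $\lambda$ in $\mathbb F_{p,q}$, allowing $z'=0$. Every scaling factor is $2^a$ with $|a|=O(2^q)$. Apply it over $O(1)$ layers as a product of representable powers of two, all at least $1$ or all at most $1$.

Upward scalings act on gated values or on values in $\{0,\lambda\}$. Their results are at most $1$, so they are exact. Downward scalings keep $v_{c,\alpha}$ in $[0,|c|]$. Because $\alpha\ge0$, they are all exact whenever the exact final value is at least $2^{e_{\min}}$. If $|f^*(\mathbf x)|\ge2^{e_{\min}}$, this holds for the selected register, and the roundings in the two formats agree. The output is then correct.

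If $|f^*(\mathbf x)|<2^{e_{\min}}$, the correct output is one of the constants $t\eta$ with $t\in\mathbb Z$ and $|t|\le2^p$. Whether this case occurs, and the value of $t$, are determined by the signs of
$$f^*(\mathbf x)-s\,x_{d+1}/2,\qquad s\in\mathbb Z,\ |s|\le2^{p+1},$$
at $x_{d+1}=\eta$. These are finitely many analytic functions of $d+1$ variables, and they do not depend on $q$. By Lemma 15, their signs are determined by the significands and a fixed list of linear inequalities in the exponents.

We add a register initialized to $\eta$, treat it as input $d+1$, and add counters for these inequalities. The final Boolean circuit now selects either a register $v_{c,\alpha}$ or a constant $t\eta$. The total size is $O(q)$.

**Lower bound.** We first extend the cell count of Lemma 10 to $\mathbb F_{p,q}$, treating infinities and NaN as constants. After the splitting in that proof, an operation on finite values either returns an operand or rounds $c'2^{e(x_i)}$ for a fixed real $c'$. If $c'\ne0$, the result is infinite for large $e(x_i)$, equals $\lceil c'\rfloor2^{e(x_i)}$ on an interval of exponents, and is zero for small $e(x_i)$. At most $p+2$ exponents remain, and each gives a constant. So a network with $W$ parameters is described by $2^{O(W)}$ cells.

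Let $N=\lfloor\kappa2^q\rfloor$ for a small constant $\kappa>0$. Then $\mathcal X_N\subset\mathbb F_{p,q}^d$. By (6), every nonzero value of $|f^*|$ on $\mathcal X_N$ is at least $2^{-O(N)}\ge2^{e_{\min}}$. The two roundings of $f^*$ therefore agree on $\mathcal X_N$. The lower-bound argument of Section 5.5 gives $2^{O(W)}\ge\Omega(N)$, so $W=\Omega(q)$. ∎

### 6.2 Proof of Theorem 9

For $\mathbf k\in\mathbb N_0^d$, write $|\mathbf k|=\sum_jk_j$ and $\mathbf z_{\mathbf k}=(2^{-k_1},\dots,2^{-k_d})$. Choose smooth bump functions $\phi_{\mathbf k}$ with disjoint supports and $\phi_{\mathbf k}(\mathbf z_{\mathbf k})>0$. Scale them so that all derivatives of orders $0,\dots,|\mathbf k|$ are bounded by $\nu2^{-|\mathbf k|}$. For any signs $s_{\mathbf k}$, the function
$$f^*=1+\nu+\sum_{\mathbf k}s_{\mathbf k}\phi_{\mathbf k}$$
is smooth. Its rounding at $\mathbf z_{\mathbf k}$ is $1+2\nu$ if $s_{\mathbf k}=1$, and $1$ otherwise.

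Choose the signs independently and uniformly at random. At least $n_q=2^{d(q-1)}$ of the points $\mathbf z_{\mathbf k}$ lie in $\mathbb F_{p,q}^d$. A network with at most $W$ parameters, including its wiring, is described by $O(W(q+\log W))$ bits. For $W=\kappa2^{dq}/q$ and small $\kappa>0$, such networks compute at most $2^{n_q/2}$ functions. The probability that one of them is correct is at most $2^{-n_q/2}$. By the Borel–Cantelli lemma, almost surely this happens for only finitely many $q$. ∎

## 7 Discussions

Our bounds are sharp in the exponent range at fixed precision. Their constants depend on the target, and our constructions enumerate significands, so the constants can be exponential in $pd$ or larger. In particular, Theorem 8 does not give a small network for single precision. We do not determine the optimal joint dependence on $p$ and $q$.

The proof of Lemma 10 does not use the order of summation. The necessary conditions in Theorem 2 and the lower bounds in Theorem 6, Corollary 7, and Theorem 8 therefore hold for every fixed order. The three-layer construction does use left-to-right summation and ties to even.

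The necessary conditions also hold for any cellwise linear Lipschitz activation, such as Leaky-ReLU with a rounded multiplication. We leave open which of these activations attain the whole class.

## 8 Conclusion

With fixed precision and unbounded exponent, ReLU networks compute exactly the cellwise linear Lipschitz functions, and three layers are necessary and sufficient for this class. Cellwise linearity also decides whether the size of a network must grow with the exponent range. For correctly rounded analytic functions, the growth is either absent or logarithmic. This gives the optimal $\log\log(1/\varepsilon)$ parameter bound for analytic targets, and networks of size linear in the number of exponent bits for finite formats.
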